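# The Price of Bandit Feedback in Classification Has a Threshold at Conditional Accuracy One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual bandit algorithms are commonly compared on classification datasets with hidden labels, where exploration helps surprisingly little. We identify a structural reason why such problems can be easy. Consider single-label classification with $K$ labels and any class of $N$ policies. Let $L$ be the expected number of mistakes of a comparator policy. Let $H\le L$ be the expected sum of $(2\,\mathrm{err}_t-1)_+$, where $\mathrm{err}_t$ is the comparator's conditional error probability in round $t$. We obtain expected regret
$$O\big(K\log N+\sqrt{(L+KH)\log N}\big)$$
against an adaptive adversary. Known first-order bounds have $KL$ in place of $L+KH$. If the conditional accuracy is always at least $(1+\gamma)/2$, the regret improves to $O((K+1/\gamma)\log N)$, which does not depend on the horizon $T$. One untuned algorithm attains both bounds up to a factor $\log T$. The threshold is sharp: for $K\ge3$, any fixed accuracy below one half can force $\sqrt T$ regret on problems that are easy with full feedback. For i.i.d. data we give an oracle-efficient method with a weaker dependence on $K$. Under the margin condition, a greedy rule also has logarithmic regret on i.i.d. data once its losses are centered.

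## 1 Introduction

How much exploration does a classification problem need once its labels are hidden?

The question matters because hiding labels is a standard way to test contextual bandit algorithms. Bietti, Agarwal and Langford (2021) did this for more than 500 datasets, almost all of them single-label classification tasks. They found that a greedy method is close to the best, especially when supervised learning is accurate. They also found that methods with worst-case guarantees explore too much, and that adding a constant to every loss changes performance noticeably. They asked for a better account of greedy methods, and for robust algorithms that exploit easy data.

Existing theory gives three notions of easy data.

- *Diverse contexts* make greedy methods work in well-specified linear models (Bastani et al., 2021; Kannan et al., 2018).
- *A gap between actions* gives fast rates when the class has a small disagreement coefficient. Without such a condition, the regret can remain of order $\sqrt T$ (Foster et al., 2021).
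- *A small comparator loss* $L$ gives first-order regret $\tilde O(\sqrt{KL\log N}+K\log N)$. This problem was posed by Agarwal et al. (2017) and solved by Allen-Zhu et al. (2018). Efficient versions use regression oracles under realizability (Foster and Krishnamurthy, 2021), or classification oracles on i.i.d. data (Marinov, 2027).

None of these improves on $\sqrt{KT\log N}$ for a general policy class with, say, 20% label noise. Nor does restricting to classification help in the worst case, since Erez et al. (2024) show that this rate remains necessary for large classes, up to logarithmic factors.

We show that for classification the relevant quantity is *the part of the comparator's conditional error that exceeds one half*. A label that is correct half of the time cannot be beaten by another label, and the learner can see this without trying any other. The difficulty is to use this fact when contexts never repeat, no model of the label probabilities is available, and the condition fails on an unknown set of contexts.

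Let $m_t$ be twice the comparator's conditional accuracy minus one. Table 1 lists consequences of our main theorem. To our knowledge, the best earlier bound that depends on the class only through $\log N$ is the first-order bound, in every row.

| Condition on the comparator | Expected regret, up to a constant |
|---|---|
| none | $K\log N+\sqrt{(L+KH)\log N}$ |
| $m_t\ge0$ | $K\log N+\sqrt{L\log N}$ |
| i.i.d., $m_t\ge 0$, $\Pr(m_t<\gamma)=O(\gamma^\alpha)$ | $K\log N+T^{\frac1{2+\alpha}}(\log N)^{\frac{1+\alpha}{2+\alpha}}$ |
| $m_t\ge\gamma>0$ | $K\log N+(\log N)/\gamma$ |

*Table 1: Bounds from Theorem 1 with tuned parameters. One untuned algorithm attains all four up to a factor $\log T$.*

In the last three rows, the second term is the usual supervised rate (Massart and Nédélec, 2006; Koolen et al., 2016). Bandit feedback adds only $K\log N$. Up to a logarithm, this is already its cost on noise-free data (Daniely and Helbertal, 2013; Filmus et al., 2024).

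Two earlier ideas are close to ours. In multi-armed bandits, knowing a level that separates the best arm from the others permits bounded regret (Bubeck et al., 2013). Here the constraint that label probabilities sum to one supplies such a level. Centering rewards at one half is the basis of the offset tree of Beygelzimer and Langford (2009), which learns from randomized logs. We use it to avoid exploring.

### 1.1 Organization of the paper

- Section 2 describes the setting and the inequality behind our methods.
- Section 3 presents three algorithms.
- Section 4 states their guarantees and a lower bound.
- Section 5 discusses consequences and limitations.
- Appendices A–D contain the proofs.

## 2 Bandit Classification Setup

### 2.1 Learning Setting

Let $\Pi$ be a class of $N\ge2$ policies $\pi:\mathcal X\to[K]$, with $K\ge 2$ and a known horizon $T\ge2$. In round $t$, the environment chooses a context $x_t$ and a distribution $r_t$ on $[K]$, both possibly depending on the past. The learner sees $x_t$ and chooses a distribution $p_t$. Then $a_t\sim p_t$ and $y_t\sim r_t$ are drawn independently, and the learner observes whether $a_t=y_t$.

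We write $\mathbb E_t$ for expectation given the past and $(x_t,r_t)$. In the *i.i.d. setting*, the pairs $(x_t,y_t)$ are drawn independently from a fixed distribution, and $r_t=r(\cdot\mid x_t)$.

Fix any comparator $\pi\in\Pi$. The expected regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=r_t(\pi(x_t))-\langle p_t,r_t\rangle .$$
The comparator's *margin* is $m_t=2r_t(\pi(x_t))-1$. For $\gamma\in(0,1]$, define
$$L=\mathbb E\sum_t\frac{1-m_t}2,\qquad H=\mathbb E\sum_t(-m_t)_+,\qquad V_\gamma=\mathbb E\sum_t\Big(1-\frac{m_t}\gamma\Big)_+ .$$
Thus $H\le L$ and $V_1=2L$. We have $H=0$ if $m_t\ge0$ always, and $V_\gamma=0$ if $m_t\ge\gamma$ always.

The symbol $\lesssim$ hides absolute constants. Let $\Gamma=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. It suffices to prove our adaptive bounds for $\gamma\in\Gamma$. Indeed, $V_{\gamma'}\le2V_\gamma$ for $\gamma'\in[\gamma/2,\gamma]$, and the bounds are trivial for $\gamma<1/T$.

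### 2.2 Optimization Oracles

A cost-sensitive classification (CSC) oracle takes pairs $(x_i,c_i)\in\mathcal X\times\mathbb R^K$ and returns a minimizer of $\sum_ic_i(\pi'(x_i))$ over $\pi'\in\Pi$.

Agarwal et al. (2014) give an algorithm for i.i.d. contextual bandits that needs no horizon. Over $n$ rounds it makes $\tilde O(\sqrt{Kn})$ oracle calls. With probability $1-\delta$, its regret is
$$O\Big(\sqrt{Kn\log(nN/\delta)}+K\log(nN/\delta)\Big).$$
We call this algorithm **Base** and run it with $\delta=1/T$. Regret over $n$ rounds is also at most $n$. Hence, for every $n\le T$, the expected regret of Base over its first $n$ rounds is
$$\lesssim\sqrt{Kn\Lambda},\qquad \Lambda:=\log(8NT).\tag{1}$$

### 2.3 Loss Encodings

Bietti et al. (2021) encode the loss as $c+\mathbf 1\{a\ne y\}$. They mainly compare $c=0$ and $c=-1$, called 0/1 and −1/0. We use the midpoint, rescaled:
$$\ell_t=2\cdot\mathbf 1\{a_t\ne y_t\}-1\in\{-1,+1\}.$$
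For every policy $\pi'$,
$$\mathbf 1\{a_t\ne y_t\}-\mathbf 1\{\pi'(x_t)\ne y_t\}\ \le\ \ell_t\,\mathbf 1\{\pi'(x_t)\ne a_t\}.\tag{2}$$
This holds because a policy that disagrees with a correct guess is wrong, and one that disagrees with a wrong guess gains at most one. The right side of (2) is observed, and it involves no propensities.

## 3 Algorithms

### 3.1 Centered Greedy

The simplest use of (2) is to follow the policy with the largest cumulative right side.

> **Algorithm 1: Centered Greedy**
>
> `explore`$(x_t)$: play $a_t=\pi_t(x_t)$, where $\pi_1\in\Pi$ is arbitrary.
>
> `learn`: choose $\pi_{t+1}\in\arg\min_{\pi'\in\Pi}\sum_{s\le t}\ell_s\mathbf 1\{\pi'(x_s)=a_s\}$.

This is $\epsilon$-greedy with $\epsilon=0$, inverse propensity scoring (IPS), an exact oracle and the offset $c=-1/2$.

### 3.2 Trimmed Exp4

Our main algorithm modifies Exp4 (Auer et al., 2002). It never plays labels that receive few votes, as in Allenberg et al. (2006) and Allen-Zhu et al. (2018). Two further changes produce our bound.

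First, an unplayed label is credited with all the probability that the leading label leaves over. This estimate is optimistic. It nevertheless ranks the unplayed label below the leader, in expectation, whenever the leader is right more than half of the time.

Second, a fixed amount of probability moves from each remaining challenger to the leader. When the leader is good, the resulting gain cancels the variance of the estimates. A lone challenger may be nearly as good as the leader, so it receives a larger shift.

> **Algorithm 2: Trimmed Exp4**
>
> **Inputs:** $\eta\in(0,1/K]$ and $\gamma\in(0,1]$. Set $\theta=40\eta$.
>
> **Global state:** scores $G(\pi')$ for $\pi'\in\Pi$, initially zero.
>
> `explore`$(x_t)$:
> 1. Let $q(a)\propto\sum_{\pi':\pi'(x_t)=a}e^{\eta G(\pi')}$, and choose $\rho\in\arg\max_aq(a)$.
> 2. If at least two labels $b\neq\rho$ have $q(b)\ge2\theta$, set $s=\theta$. Otherwise set $s=\theta/\gamma$.
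> 3. Let $A=\{b\ne\rho:q(b)\ge2s\}$ and $I=[K]\setminus(A\cup\{\rho\})$.
> 4. Return $p$, where $p(b)=q(b)-s$ on $A$, $p(b)=0$ on $I$, and $\rho$ receives the remaining mass.
>
> `learn`:
> 1. Set $\hat r(b)=\mathbf 1\{a_t=y_t=b\}/p(b)$ on $A\cup\{\rho\}$, and $\hat r(b)=1-\hat r(\rho)$ on $I$.
> 2. Let $g(b)=\hat r(b)-\mathbf 1\{a_t=y_t\}$. Add $g(\pi'(x_t))$ to each $G(\pi')$.

**Restarts.** Let $\Lambda_0=\log(8N)$. A *trial* runs Algorithm 2 from scratch until $\max_{\pi'}G(\pi')\ge2\Lambda_0/\eta$. The untuned version proceeds through levels $j=0,1,\dots$. Level $j$ runs one trial for each $\gamma\in\Gamma$ in turn, with $\eta_j=2^{-j}/K$.

### 3.3 Audit

Algorithm 2 enumerates $\Pi$. For i.i.d. data, the oracle can instead locate a region outside which (2) shows that little improvement is possible. We explore only inside that region.

Restricting exploration in this way is in the spirit of active $\epsilon$-greedy (Bietti et al., 2021) and Gaptron (van der Hoeven, 2020). The search for the region resembles auditing in multicalibration (Hébert-Johnson et al., 2018).

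Write $S(\pi')=\{(x,a):\pi'(x)\ne a\}$.

> **Algorithm 3: Audit**
>
> **Global state:** a randomized policy $\sigma$, initially uniform.
>
> For epochs $j=0,1,\dots$, with $n=2^j$:
> 1. *Audit phase.* Play $\sigma$ for $n$ rounds and record $(x_i,a_i,\ell_i)$. Let $\hat n(S)$ count the pairs $(x_i,a_i)$ in $S$, and let $\Phi_\gamma(S)=\sum_i(\ell_i+\gamma/4)\mathbf 1\{(x_i,a_i)\in S\}$.
> 2. For each $\gamma\in\Gamma$, start from $U_0=\emptyset$. For $k=0,\dots,\lfloor2\sqrt n\rfloor$, call the oracle to maximize $\Phi_\gamma(S(\pi')\setminus U_k)$ over $\pi'\in\Pi$. Let $e_k$ be the maximum, and set $U_{k+1}=U_k\cup S(\pi')$ for the maximizer $\pi'$.
> 3. Let $U$ be the set $U_k$ belonging to the pair $(\gamma,k)$ that minimizes
> $$\mathrm{score}(\gamma,k)=(e_k)_++(k+1)\Lambda/\gamma+\sqrt{K\Lambda\,\hat n(U_k)}.$$
> 4. *Deployment phase.* Start a new copy of Base. In each of $n$ rounds, draw a proposal $a\sim\sigma(x_t)$. Play it if $(x_t,a)\notin U$. Otherwise pass the round to Base.
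> 5. Replace $\sigma$ by the uniform mixture of the $n$ randomized policies used in step 4.

## 4 Guarantees

**Theorem 1 (Margin bound).** *The following hold for every adaptive environment, every comparator $\pi\in\Pi$ and every $\gamma\in(0,1]$.*

*(a) Algorithm 2, with this $\gamma$ and a suitably tuned $\eta$, satisfies*
$$R_T\lesssim\Big(K+\frac1\gamma\Big)\log N+\sqrt{(V_\gamma+KH)\log N}.$$

*(b) The restarted version needs only $K$, $T$ and $\Pi$. It satisfies the same bound multiplied by $\log T$, for all $\pi$ and $\gamma$ at once.*

Taking $\gamma=1$ gives the first two rows of Table 1. Taking $\gamma=\min\{1,(\log N/T)^{1/(2+\alpha)}\}$ gives the third. In the fourth row, $V_\gamma=H=0$.

**Sharpness of the threshold.** The next result shows that the term $KH$ is needed. This is so even when the Bayes classifier is in the class and the two likeliest labels are well separated.

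**Theorem 2 (Lower bound).** *Let $K\ge3$, $0<h\le1/8$, $d\in\{1,2,\dots\}$ and $T\ge dK/h$. There are a class with $\log N\le d\log T$ and a family of i.i.d. instances such that, in each instance:*

- *the Bayes classifier belongs to $\Pi$ and has conditional accuracy at least $1/2-h$, so $H\le2hT$;*
- *the two largest label probabilities differ by at least $h/2$ at every context.*

*Every algorithm has $R_T\ge\sqrt{(K-1)hTd}/256$ against the Bayes classifier on some instance in the family.*

With full feedback, the gap condition gives regret $O(\log N/h)$ on these instances, by the standard analysis of exponential weights. When $hK\ge1$, Theorem 2 matches Theorem 1(a) up to a factor $\log T$.

The other terms of Theorem 1 appear in standard lower bounds. Noise-free labels can force order $K\log N/\log K$ mistakes (Daniely and Helbertal, 2013). The terms $\log N/\gamma$ and $\sqrt{V_\gamma\log N}$ already arise for $K=2$, where the feedback reveals the label (see Massart and Nédélec, 2006).

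**Oracle efficiency.** Audit retains the dependence on the margin, at the cost of a worse dependence on $K$.

**Theorem 3.** *In the i.i.d. setting, Algorithm 3 makes $\tilde O(\sqrt{KT})$ CSC oracle calls. For every $\pi\in\Pi$ and $\gamma\in(0,1]$, it satisfies*
$$R_T\lesssim\frac{K\Lambda\log T}{\gamma}+\sqrt{K\Lambda V_\gamma},\qquad\Lambda=\log(8NT).$$

At $\gamma=1$, this recovers the classification case of the first-order bound that Marinov (2027) proves for general losses. Under a constant margin it is polylogarithmic in $T$, even when $L$ is proportional to $T$.

**Greedy and encodings.** Under a margin, deliberate exploration is unnecessary.

**Theorem 4.** *In the i.i.d. setting, suppose some $\pi\in\Pi$ has $m_t\ge\gamma>0$ almost surely. Then Algorithm 1, with any tie-breaking rule based on the past, satisfies*
$$R_T\le4K+\frac{34K\log N\log T}{\gamma^2}.$$
*With the 0/1 or −1/0 encoding and uniform tie-breaking, the same rule has linear regret on an instance with $K=N=2$ and $\gamma=1/2$.*

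The theorem needs neither diverse contexts nor a model of the losses. Its mechanism is related to the self-identifiability condition of Slivkins et al. (2025): the feedback of a wrong action is enough to show that it is wrong.

## 5 Discussion and Takeaways

In single-label classification, the number of labels affects the leading term of our regret bound only through rounds in which the comparator is more likely wrong than right. The lower bound shows that those rounds can force substantial exploration.

**Guidelines for practitioners.**

- A classification benchmark can be noisy, have many labels and use a rich policy class while barely testing exploration. A stronger test includes contexts in which no label has a majority.
- With IPS and no exploration, the offset is the value imputed to untried actions. Theorem 4 suggests trying $c=-1/2$ on single-label data.
- Deterministic logs still carry counterfactual information. By (2), the realized regret of any algorithm is at most $\max_{\pi'}\sum_t\ell_t\mathbf 1\{\pi'(x_t)\ne a_t\}$, which one oracle call computes.

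**Open questions for theoreticians.** Algorithm 2 takes time linear in $N$ per round. We do not know whether its dependence on $K$ can be attained with a CSC oracle. We also do not know whether Theorem 4 holds with online approximations of the oracle.

**Limitations.** Our results concern finite classes, single-label data and expected regret against a fixed policy. For deterministic labels $H=L$, so the improvement over first-order bounds is about noisy labels. A small average error does not imply $H=0$. Finally, the greedy method that Bietti et al. (2021) report uses online regression and differs from Algorithm 1. We have not measured how much of their findings our mechanism accounts for.

## Appendix A. Trimmed Exp4: Analysis

### A.1 A single round

We drop the index $t$. Define
$$\varphi=(1-m/\gamma)_+,\qquad \bar r=\max\{1/2,\max_ar(a)\},\qquad D=\sum_bp(b)(\bar r-r(b)).$$
Every term of $D$ is nonnegative. If $m\ge0$, then $\bar r=r(\pi(x))$. Otherwise $\bar r\le1-r(\pi(x))$. In both cases,
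$$0\le D\le\Delta+(-m)_+.\tag{3}$$

The estimate $\hat r$ is unbiased on $A\cup\{\rho\}$. For $b\in I$, its mean is $1-r(\rho)\ge r(b)$. Moreover, $p(b)\ge\theta$ on $A$ and $p(\rho)\ge1/K$. Hence, for every label $b$ and all admissible inputs,
$$\mathbb E_t\,g(b)\ge r(b)-\langle p,r\rangle,\qquad \eta g(b)\le1.\tag{4}$$

Put $B=K+1/\gamma$ and $C_0=1300$.

**Lemma 5.** *If $\eta B\le1/136$, then $\mathbb E_t\langle q,e^{\eta g}\rangle\le1+C_0\eta^2(BD+\varphi)$.*

*Proof.* Let $z(b)=\hat r(b)-\hat r(\rho)$. Since $\langle p,\hat r\rangle=\mathbf 1\{a_t=y_t\}$, we have $g=z-\langle p,z\rangle$. Since $z(\rho)=0$ and $p(b)\le q(b)$ for $b\ne\rho$,
$$\langle p,z\rangle^2\le\langle p,z^2\rangle\le\langle q,z^2\rangle .$$
It follows that $\langle q,g^2\rangle\le4\langle q,z^2\rangle$. The inequality $e^u\le1+u+u^2$ for $u\le1$ now gives $\mathbb E_t\langle q,e^{\eta g}\rangle\le1+\eta\xi$, where
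$$\xi=\mathbb E_t\langle q-p,z\rangle+4\eta\,\mathbb E_t\langle q,z^2\rangle .$$

Put $f=1-2r(\rho)$ and $\kappa=r(\rho)/p(\rho)$. The moments of $z$ are as follows.

- For $b\in A$, the mean is $r(b)-r(\rho)$ and the second moment is $r(b)/p(b)+\kappa$. Also $q(b)\le2p(b)$.
- For $b\in I$, the mean is $f$ and the second moment is at most $1+4\kappa$.

Therefore $\xi\le\xi_A+\xi_I$, where
$$\xi_A=s\big(r(A)-|A|r(\rho)\big)+4\eta\big(2r(A)+\kappa q(A)\big),\qquad \xi_I=q(I)\big(f+4\eta(1+4\kappa)\big).$$

*Case 1: $p(\rho)\ge1/4$ and $f\le-\gamma/2$.* Here $\kappa\le4$, so $\xi_I\le q(I)(-\gamma/2+68\eta)\le0$. Also $r(A)\le1/2\le r(\rho)$, so the second term of $\xi_A$ is at most $20\eta$.

- If $|A|\ge2$, the first term of $\xi_A$ is at most $-\theta/2=-20\eta$.
- If $|A|=1$, then $s=\theta/\gamma$, and the first term is at most $sf\le-20\eta$.
- If $A$ is empty, both terms vanish.

Thus $\xi\le0$.

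*Case 2: all other rounds.* The largest entry of $p$ is $p(\rho)$. If $p(\rho)<1/4$, then $\langle p,r\rangle<1/4$, so $D\ge1/4$. If $p(\rho)\ge1/4$, the term $b=\rho$ gives $D\ge f_+/8$. In either situation,
$$f_+\le8D,\qquad\kappa\le4+4KD.$$
At most one label in $I$ has $q(b)\ge2\theta$, so $q(I)\le2\theta K+2\theta/\gamma$. We also have $r(A)-|A|r(\rho)\le f_+$. Combining these facts,
$$\xi\le\Big(\frac{3\theta}\gamma+2\theta K\Big)f_++4\eta(3+4\kappa)\le\eta\Big(\frac{960D}\gamma+704KD+76\Big).\tag{5}$$

We claim that $1\le4D/\gamma+2\varphi$. This is immediate if $m\le\gamma/2$ or $p(\rho)<1/4$. Otherwise $m>\gamma/2$ and $f>-\gamma/2$. Then $\pi(x)\ne\rho$, since equality would give $f=-m$. Hence $p(\pi(x))\le1/2$. Every label $b\ne\pi(x)$ has $\bar r-r(b)\ge m$, so $D\ge m/2\ge\gamma/4$. This proves the claim.

Applying the claim to the constant 76 in (5) gives $\xi\le C_0\eta(BD+\varphi)$. ∎

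### A.2 Regret analysis

Let $W=N^{-1}\sum_{\pi'}e^{\eta G(\pi')}$. It starts at one, and each round multiplies it by $\langle q,e^{\eta g}\rangle$. Define
$$Z_t=K(-m_t)_++2\varphi_t,\qquad Z=\sum_{t\le T}Z_t,$$
so that $\mathbb EZ=KH+2V_\gamma$. By (3) and the inequality $(-m_t)_+/\gamma\le\varphi_t$,
$$BD_t+\varphi_t\le B\Delta_t+Z_t.\tag{6}$$

*Proof of Theorem 1(a).* Let $\eta\le1/(2C_0B)$, and consider $G$ and $W$ after round $T$. By (4),
$$\eta R_T\le\eta\,\mathbb EG(\pi)\le\log N+\mathbb E\log W.$$
Lemma 5, Jensen's inequality and (6) give $\mathbb E\log W\le C_0\eta^2(BR_T+\mathbb EZ)$. We may assume $R_T\ge0$, and then
$$R_T\le\frac{2\log N}\eta+2C_0\eta\,\mathbb EZ.$$
Take $\eta=\min\{1/(2C_0B),\sqrt{\log N/\mathbb EZ}\}$. ∎

*Proof of Theorem 1(b).* Call an initial segment of a trial *predictable* if the past and $(x_t,r_t)$ determine whether round $t$ belongs to it. The whole trial is such a segment. By the stopping rule and (4), $G(\pi)\le3\Lambda_0/\eta$ throughout the trial. The first part of (4) then gives, conditionally on the history at the start of the trial,
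$$\mathbb E\sum_{t\in\text{segment}}\Delta_t\le3\Lambda_0/\eta.\tag{7}$$

Let $P_j$ be the probability that level $j$ is reached, and let $M=\sum_jP_j/\eta_j$. The sum is finite because every trial uses at least one round. By (7),
$$R_T\le3\Lambda_0|\Gamma|M.$$

Fix $\gamma\in\Gamma$ and put $c=1/(32C_0)$. Let $j_0$ be the first level with $\eta_jB\le c$. For $j\ge j_0$, set $\zeta_j=c\Lambda_0/\eta_j^2$, and condition on the history at the start of the trial $(j,\gamma)$.

Take the longest initial segment of that trial on which $\sum Z_t\le\zeta_j$. This segment is predictable. Let $X\ge0$ be the sum of $C_0\eta_j^2(BD_t+\varphi_t)$ over it. By (6) and (7),
$$\mathbb EX\le C_0\eta_j^2\big(3B\Lambda_0/\eta_j+\zeta_j\big)\le\Lambda_0/8.$$
Lemma 5 gives $\mathbb E[We^{-X}]\le1$, where $W$ is evaluated at the end of the segment.

Suppose that the trial meets its stopping rule and $Z\le\zeta_j$. Then the segment is the whole trial, and $W\ge e^{2\Lambda_0}/N=8e^{\Lambda_0}$. So $X\ge\Lambda_0$ or $We^{-X}\ge8$. By Markov's inequality, each event has conditional probability at most $1/8$. Consequently,
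$$P_{j+1}\le P_j/4+\Pr(Z>\zeta_j)\qquad(j\ge j_0).$$

The levels $j\le j_0$ contribute at most $4B/c$ to $M$. Summing a geometric series gives
$$\sum_j\mathbf 1\{Z>\zeta_j\}/\eta_j\le2\sqrt{Z/(c\Lambda_0)}.$$
Since $1/\eta_{j+1}=2/\eta_j$, we obtain
$$M\le4B/c+M/2+4\sqrt{\mathbb EZ/(c\Lambda_0)}.$$
Thus $R_T\lesssim|\Gamma|\big(B\Lambda_0+\sqrt{\Lambda_0\mathbb EZ}\big)$. ∎

## Appendix B. Lower Bound

*Proof of Theorem 2.* We use a product of star-shaped classes, the type of class behind the lower bounds of Foster et al. (2021) and Erez et al. (2024). The label probabilities are chosen to approach the threshold.

**Instances.** Let $k=K-1$, and name the labels $0,\dots,k$. Put
$$n=\Big\lfloor\sqrt{hT/(dk)}\Big\rfloor\ge1,\qquad\mu=\frac T{dn}\ge\sqrt{\frac{Tk}{dh}}\ge16.$$
Contexts are uniform on $[d]\times[n]$. An instance is a vector $\omega$ with entries $\omega_i\in\{\emptyset\}\cup([n]\times[k])$.

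Label $0$ has probability $1/2-h$ at every context. If $\omega_i=(j,b)$, then label $b$ has probability $1/2+h$ at context $(i,j)$, which we call special. At every other context, each nonzero label has probability $(1/2+h)/k$.

The gap between the two likeliest labels is $2h$ at special contexts. Elsewhere it is at least $1/4-3h/2\ge1/16$, in favor of label $0$. Let $\Pi$ consist of the Bayes classifiers of all instances. Then $N=(nk+1)^d\le T^d$, and the stated properties hold.

**Regret.** Draw the $\omega_i$ independently, equal to $\emptyset$ with probability $1/2$ and uniform on $[n]\times[k]$ otherwise. The regret is a sum of nonnegative contributions from the blocks $\{i\}\times[n]$.

Fix $i$ and all other entries of $\omega$. Let $P_0$ and $P_{jb}$ be the laws of the learner's transcript under $\omega_i=\emptyset$ and $\omega_i=(j,b)$. Let $Q$ count the plays of nonzero labels in block $i$.

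If $\mathbb E_0Q\ge nk/4$, the expected regret of the block under $P_0$ is at least $nk/64$.

Otherwise, let $E_{jb}$ be the event that all of the following hold:

- context $(i,j)$ appears at least $\mu/2$ times;
- label $b$ is never played there;
- no nonzero label is played successfully there.

Under $P_0$, the first condition fails with probability at most $4/\mu\le1/4$, by Chebyshev's inequality. Averaged over $(j,b)$, each of the other two fails with probability at most $\mathbb E_0Q/(nk)\le1/4$. So the average of $P_0(E_{jb})$ is at least $1/4$.

Every transcript in $E_{jb}$ is at least as likely under $P_{jb}$ as under $P_0$. Indeed, label $0$ has the same feedback law in both, and the other labels played at $(i,j)$ fail with probability one under $P_{jb}$. On $E_{jb}$, every visit to $(i,j)$ costs at least $2h$ under $P_{jb}$. The expected regret of the block, averaged over $(j,b)$, is therefore at least $h\mu/4$.

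In both cases, the block contributes at least
$$\tfrac12\min\{nk/64,\ h\mu/4\}\ge\tfrac1{256}\sqrt{hTk/d}$$
on average over $\omega_i$. Summing over the $d$ blocks proves the theorem. ∎

## Appendix C. Audit: Analysis

### C.1 A single epoch

Condition on the history at the start of an epoch. In this subsection, $P$ and $\mathbb E$ refer to a fresh example $(x,y)$ and an action $a\sim\sigma(x)$, with centered loss $\ell$. Write $m=2r(\pi(x)\mid x)-1$.

A set has *order* $k\ge1$ if, for some $\pi_1,\dots,\pi_k\in\Pi$, it equals $\bigcup_{i\le k}S(\pi_i)$ or $S(\pi_k)\setminus\bigcup_{i<k}S(\pi_i)$.

**Lemma 6 (Deviation bounds).** *There is an absolute constant $C_1$ such that, with probability at least $1-1/T$ over the audit phase, the following hold for all $k\ge 1$, all sets $S$ of order $k$ and all $\gamma\in\Gamma$:*
$$n\mathbb E[\ell\mathbf 1_S]-C_1k\Lambda/\gamma\ \le\ \Phi_\gamma(S)\ \le\ n\mathbb E[(\ell+\gamma/2)\mathbf 1_S]+C_1k\Lambda/\gamma,\tag{8}$$
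$$|\hat n(S)-nP(S)|\le nP(S)/2+C_1k\Lambda.\tag{9}$$

*Proof.* The summands of $\Phi_\gamma(S)$ are i.i.d. and bounded in absolute value by $\frac54\mathbf 1_S$. By Bernstein's inequality, each one-sided deviation is $\lesssim\sqrt{nP(S)k\Lambda}+k\Lambda$, except with probability $e^{-4k\Lambda}$. For a suitable $C_1$, this deviation is at most $\gamma nP(S)/4+C_1k\Lambda/\gamma$, which gives (8). The same argument gives (9).

There are at most $2N^k$ sets of order $k$, and $|\Gamma|\le T$. The total failure probability is at most $\sum_{k\ge1}8TN^ke^{-4k\Lambda}\le1/T$. ∎

Call this event $\mathcal E$.

**Lemma 7 (The score bounds the regret).** *Given an audit sample in $\mathcal E$, the expected regret of the first $n'\le n$ deployment rounds is $\lesssim\min_{\gamma,k}\mathrm{score}(\gamma,k)+K\Lambda$.*

*Proof.* Let $(\gamma,k)$ be the selected pair. By (2), the rounds in which the proposal is played contribute at most $n'\,\mathbb E[\ell\mathbf 1_{S(\pi)\setminus U}]$. By (8) and the definition of $e_k$, this is at most $(e_k)_++C_1(k+1)\Lambda/\gamma$.

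Now condition on which rounds are passed to Base. Their examples are i.i.d. from the law of $(x,y)$ given $(x,a)\in U$. By (1) and Jensen's inequality, they contribute $\lesssim\sqrt{K\Lambda nP(U)}$. By (9), this is
$$\lesssim\sqrt{K\Lambda\hat n(U)}+\Lambda\sqrt{Kk}\le\sqrt{K\Lambda\hat n(U)}+k\Lambda+K\Lambda .\qquad∎$$

For the next two lemmas, fix $\gamma\in\Gamma$ and define
$$f=\mathbb E[\ell\mid x,a]=1-2r(a\mid x),\qquad u=n\,\mathbb E(1+f/\gamma)_+.$$

**Lemma 8 (Some score is small).** *On $\mathcal E$, we have $\min_k\mathrm{score}(\gamma,k)\lesssim\Lambda/\gamma+K\Lambda+\sqrt{K\Lambda u}$.*

*Proof.* Every set $S$ satisfies $n\mathbb E[(\ell+\gamma)\mathbf 1_S]\le\gamma u$. Put $\lambda=2C_1\Lambda/\gamma+\sqrt{u\Lambda}$, and suppose that $e_0,\dots,e_{k-1}>\lambda$. The pieces added to $U_k$ are disjoint, so $\Phi_\gamma(U_k)=e_0+\dots+e_{k-1}$. By (8),
$$k\lambda\le\Phi_\gamma(U_k)\le\gamma u-\frac\gamma2nP(U_k)+\frac{k\lambda}2.$$
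It follows that
$$nP(U_k)\le2u,\qquad k\le2\gamma u/\lambda\le2\gamma\sqrt{u/\Lambda}.\tag{10}$$
These inequalities also hold for $k=0$.

Since $u\le2n/\gamma$ and $\Lambda\ge2$, (10) forces $k\le2\sqrt n$. The algorithm therefore reaches a first index $k$ with $e_k\le\lambda$. For this index, (10) gives $k\Lambda/\gamma\le2\sqrt{u\Lambda}$. Then (9) gives $\hat n(U_k)\le3u+C_1k\Lambda\lesssim u+\Lambda$. Substituting these bounds into the score proves the lemma. ∎

Let $\Delta(\sigma)=\mathbb E[r(\pi(x)\mid x)-r(a\mid x)]$ and $v=V_\gamma/T$.

**Lemma 9 (Low regret transfers the margin).** *We have $u\le2n\Delta(\sigma)/\gamma+2nv$.*

*Proof.* Put $w=r(\pi(x)\mid x)-r(a\mid x)$, so that $f=2w-m$. It suffices to show
$$(f+\gamma)_+\le2w+2(\gamma-m)_+.$$
The right side is at least $f+\gamma$. It is also nonnegative: if $a=\pi(x)$ then $w=0$, and otherwise $w\ge m$, which makes it at least $2\gamma$. ∎

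### C.2 Regret analysis

*Proof of Theorem 3.* Fix $\gamma\in\Gamma$. Let $\sigma_j$ be the policy audited in epoch $j$, and let $b_j$ be the expectation of $2^j\Delta(\sigma_j)$ over the history. The audit phase has expected regret at most $(b_j)_+$, even if the horizon cuts it short.

Let $d_j$ be the expected regret of the deployment phase. Failure of $\mathcal E$ contributes at most one to $d_j$. Lemmas 7–9 and Jensen's inequality give
$$d_j\lesssim K\Lambda/\gamma+\sqrt{K\Lambda\big((b_j)_+/\gamma+2^jv\big)}.$$
By the arithmetic–geometric mean inequality, $d_j\le(b_j)_+/4+\varepsilon_j$ for some
$$0\le\varepsilon_j\lesssim K\Lambda/\gamma+\sqrt{K\Lambda2^jv}.$$

After a complete epoch, $\sigma_{j+1}$ is the average of the policies deployed, so $b_{j+1}=2d_j$. Thus $(b_{j+1})_+\le(b_j)_+/2+2\varepsilon_j$, with $b_0\le1$. Summing gives $\sum_j(b_j)_+\le2+4\sum_j\varepsilon_j$. Every epoch that begins has $2^j\le T$, so
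$$R_T\lesssim1+\sum_j\varepsilon_j\lesssim K\Lambda\log T/\gamma+\sqrt{K\Lambda Tv}.$$

Step 2 uses $O(\sqrt T\log T)$ oracle calls in total. The copies of Base use $\tilde O(\sqrt{KT})$. ∎

## Appendix D. Centered Greedy: Analysis

*Proof of Theorem 4.* We count the actions that past policies would take on a fresh context, a device used by Xu and Zeevi (2020).

**Evidence against a policy.** For $\pi'\in\Pi$, let
$$Y_s(\pi')=\ell_s\big(\mathbf 1\{\pi'(x_s)=a_s\}-\mathbf 1\{\pi(x_s)=a_s\}\big).$$
This is nonzero exactly when $\pi'(x_s)\ne\pi(x_s)$ and $a_s$ is one of these two labels. Let $P_s(\pi')$ be the probability of that event given the history before $x_s$ is drawn.

On that event, $Y_s(\pi')\in\{-1,+1\}$ has mean at least $\gamma$ given the history and $x_s$. This is because $\pi(x_s)$ has probability at least $(1+\gamma)/2$, and every other label has probability at most $(1-\gamma)/2$. The conditional mean of $e^{-\gamma Y_s(\pi')}$ is then at most
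$$\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2.$$
Consequently, for each fixed $\pi'$,
$$\mathbb E\exp\Big(-\gamma\sum_{s\le t}Y_s(\pi')+\frac{\gamma^2}2\sum_{s\le t}P_s(\pi')\Big)\le1.$$
The greedy choice satisfies $\sum_{s\le t}Y_s(\pi_{t+1})\le0$. Summing the last display over $\Pi$ and applying Jensen's inequality gives
$$\mathbb E\sum_{s\le t}P_s(\pi_{t+1})\le\beta:=2\log N/\gamma^2.$$

**Counting.** Let $x$ be an independent context, and put $n_t(a)=|\{s\le t:\pi_s(x)=a\}|$. The previous bound reads
$$\mathbb E\Big[\mathbf 1\{\pi_{t+1}(x)\ne\pi(x)\}\big(n_t(\pi_{t+1}(x))+n_t(\pi(x))\big)\Big]\le\beta.\tag{11}$$
Keeping only the first count and summing over the times $0,\dots,t-1$ gives
$$\mathbb E\sum_{a\ne\pi(x)}\binom{n_t(a)}2\le\beta t.$$

Let $t\ge4K$ and $w=t-n_t(\pi(x))$. If $w\ge t/2$, the Cauchy–Schwarz inequality shows that the inner sum is at least $(w^2/K-w)/2\ge t^2/(16K)$. Hence $\Pr(w\ge t/2)\le16K\beta/t$.

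The second count in (11) gives $\Pr(\pi_{t+1}(x)\ne\pi(x),\ w<t/2)\le2\beta/t$. Therefore
$$\Pr(\pi_{t+1}(x)\ne\pi(x))\le17K\beta/t.$$
Summing over $4K\le t<T$, and charging one for each of the first $4K$ rounds, proves the upper bound.

**The other encodings.** Take a single context, the two constant policies, and label probabilities $(3/4,1/4)$.

With the 0/1 encoding, the rule plays a label with the fewest recorded mistakes, so the two mistake counts differ by at most one. If $\nu$ is the expected number of plays of the worse label, then $(T-\nu)/4-3\nu/4\le1$. Thus $\nu\ge T/4-1$.

With the −1/0 encoding, the rule keeps the first label that succeeds. With probability $1/8$, the worse label is played and succeeds in the first round.

Each play of the worse label costs $1/2$, so the regret is linear in both cases. ∎
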